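\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\smskip{\par\vskip 5 pt}
\def\QED{\hfill $\Box$\smskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf Conditional Gradient Methods}

\vspace{5pt}

{\Large \bf with Few Exact Linear Minimizations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
Threshold (or lazy) conditional gradient methods for smooth convex problems accept
any feasible point that improves the linearized objective by a given amount. They solve
the linear subproblem exactly only when no such point exists, and the known rules allow
order $\log(1/\varepsilon)$ exact solutions for accuracy $\varepsilon$. We show that
$\lceil\log_2\log_2(C/\varepsilon)\rceil$ exact solutions preserve the usual complexity,
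where $C\geq 4\varepsilon$ bounds the curvature and the initial error. For Lipschitz
gradients, the best error after $N$ searches with at most $k\leq N/2$ exact solutions is
of order $CN^{-(1-2^{-k})}$, even with randomization. Hence the double logarithm is
optimal up to an additive constant, while a logarithmic number is necessary if the rate
$O(C/N)$ must hold for all $N$ at once. For deterministic methods, we find the optimal
error up to absolute constants for every concave curvature modulus. The lower bounds
hold in sufficiently high dimension for methods that return convex combinations of the
starting point and the points found.
\end{abstract}

\section{Introduction} \label{sc:1}

Let $D$ be a convex compact set in $\mathbb{R}^{n}$ and let $f$ be a smooth convex
function on $D$. We consider the problem
\begin{equation} \label{eq:1.1}
 \min \limits _{x \in D} \to f(x),
\end{equation}
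denote its optimal value by $f^{*}$, and call $\Delta(x)=f(x)-f^{*}$ the error of a
point $x$. When projections onto $D$ are expensive, a standard tool is the conditional
gradient method (CGM) \cite{FW56,LP66}; see \cite{BCC22} for a survey. It moves from the
current point $x$ towards a solution of the subproblem
\begin{equation} \label{eq:1.2}
\min_{z \in D} \to \langle f'(x),z \rangle .
\end{equation}
If the gradient is Lipschitz continuous, $O(1/\varepsilon)$ subproblems suffice for
accuracy $\varepsilon$, and this number cannot be reduced in high dimension
\cite{Jag13,Lan13}. It is therefore natural to try to make the subproblems cheaper.

The classical way is to solve (\ref{eq:1.2}) with a guaranteed accuracy
\cite{DH78,Jag13,FG16}. This still requires a bound for its optimal value at every
iteration. The threshold method of Konnov \cite{Kon18} and the lazy methods of Braun,
Pokutta and Zink \cite{BPZ19} only look for some point $z\in D$ such that
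\begin{equation} \label{eq:1.3}
\langle f'(x), x-z \rangle \geq \delta ,
\end{equation}
where $\delta>0$ is the current threshold. The search stops at the first suitable
point. An exact solution of (\ref{eq:1.2}), or a similar certificate, is needed only
when there is no such point. We call this event a {\em failure}. In both papers, a
failure reduces the threshold by a fixed factor, which gives $O(1/\varepsilon)$ searches
and $O(\log(1/\varepsilon))$ failures.

In this paper, we determine how many failures are really necessary. We compare all the
methods that learn the set $D$ through such searches, with arbitrary linear functions and
thresholds, and return a convex combination of the starting point and the points found.
Let $C$ bound the curvature of the problem and the initial error, as specified in
Section \ref{sc:2}. Our results are as follows. The lower bounds refer to the worst
case, including the choice of the point in (\ref{eq:1.3}), and to sufficiently large $n$.

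First, thresholds that decrease at a doubly exponential rate preserve the complexity of
(CGM) with at most $\lceil\log_2\log_2(C/\varepsilon)\rceil$ failures, for any
$\varepsilon\leq C/4$. This rule does not use the smoothness parameters of $f$, and the
gradient need not be Lipschitz continuous.

Next, we find the whole trade-off. For Lipschitz gradients, the best error after $N$
searches with at most $k\leq N/2$ failures equals
\begin{equation} \label{eq:1.4}
 C\,N^{-(1-2^{-k})}
\end{equation}
up to absolute constants. Thus, one, two and three failures give the rates $N^{-1/2}$,
$N^{-3/4}$ and $N^{-7/8}$. The lower bound holds for randomized methods, a known
quadratic function, and searches that return only vertices of a polytope. It shows that
the double logarithm is optimal up to an additive constant. For deterministic methods,
we obtain the analogue of (\ref{eq:1.4}) for every concave curvature modulus. In all
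these cases, the optimal order is attained by the scheme of \cite{Kon18} with suitable
thresholds.

Finally, we show that this saving requires fixing the accuracy in advance. For Lipschitz
gradients, a method that maintains the rate $O(C/N)$ for all $N$ needs order
$\log(C/\varepsilon)$ failures. The geometric rules of \cite{Kon18,BPZ19} are optimal in
this sense.

Lower bounds for linear minimization oracles, such as those in
\cite{Jag13,Lan13,GL26,Zha26}, count all the subproblems alike. We are not aware of
published bounds that separate failures from successful searches. Doubly exponential
grids are known in other problems with asymmetric or limited feedback, namely posted
pricing \cite{KL03} and batched bandits \cite{PRCS16,GHRZ19}, and our choice of
thresholds follows the same idea. The main work is in the lower bounds. They use the
resisting oracle technique \cite{NY83} and random orthonormal systems as in \cite{WS16},
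together with a family of polytopes in which each accuracy scale hides the next one.

\section{Basic assumptions and the threshold oracle}\label{sc:2}

Throughout the paper, $\omega:\mathbb{R}_{+}\to\mathbb{R}_{+}$ is a continuous, concave
and strictly increasing function with $\omega(0)=0$. We call it a {\em curvature
modulus} and set $C=\omega(1)$. Our assumptions on problem (\ref{eq:1.1}) are the
following.

\medskip
{\bf (H)} {\em The set $D$ is nonempty, convex and compact, the function $f$ is convex
and continuously differentiable on $D$, and
\begin{equation} \label{eq:2.1}
 f(x+\lambda(z-x)) \leq f(x)+\lambda\langle f'(x),z-x\rangle+\lambda\,\omega(\lambda)/2
\end{equation}
for all $x,z\in D$ and $\lambda\in[0,1]$. A point $x^{0}\in D$ with
$\Delta(x^{0})\leq C$ is given.}
\medskip

We also use the gap function
$$
\mu(x)=\max_{z\in D}\langle f'(x),x-z\rangle \geq \Delta(x).
$$
Every smooth convex problem can be brought to this form. Let $\rho>0$ bound the diameter
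of $D$. The gradient is uniformly continuous on $D$, so it has a concave and strictly
increasing modulus of continuity $w$. By Jensen's inequality, (\ref{eq:2.1}) holds with
$\omega(t)=2\rho\,w(\rho t/2)$. If $x^{0}$ solves (\ref{eq:1.2}) for some $x\in D$, then
\begin{equation} \label{eq:2.2}
\Delta(x^{0})\leq\mu(x^{0})\leq\rho\,\|f'(x^{0})-f'(x)\|\leq\rho\,w(\rho)\leq C .
\end{equation}

We denote by ${\cal P}(\omega)$ the class of problems satisfying {\bf (H)}. We denote by
${\cal Q}(C)$ the class of convex problems such that $f'$ is Lipschitz continuous with
some constant $L$ in the Euclidean norm, $L\rho^{2}\leq C$, and $\Delta(x^{0})\leq C$.
It is contained in ${\cal P}(\omega)$ for $\omega(t)=Ct$.

Let us describe the access to the set $D$. A {\em call} is a pair $(g,\sigma)$, where
$g$ is a non-zero vector and $\sigma\in[-\infty,+\infty)$. If some $z\in D$ satisfies
$\langle g,z\rangle\leq\sigma$, the oracle returns one such point, and the call is
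{\em successful}. Otherwise the call is a {\em failure}, and the oracle returns a
minimizer of $\langle g,\cdot\rangle$ over $D$. The rule that selects the answer is a
part of the problem. The search (\ref{eq:1.3}) is one call, and so is an ordinary linear
minimization, for which $\sigma=-\infty$. One call also simulates the weak separation
oracle of \cite{BPZ19} with any slack factor greater than one.

A {\em method} chooses its calls adaptively, possibly at random. It may use $x^{0}$,
$\omega$ and complete knowledge of $f$, but has no other information about $D$. Its
approximate solutions must belong to the convex hull of $x^{0}$ and the answers received.
No other point is known to be feasible, since $D$ may coincide with this hull.

Let $\chi:[0,C]\to[0,1]$ be the inverse function of $\omega$ and let
$\psi(\delta)=\delta\chi(\delta)$. Since $\chi$ is convex and $\chi(0)=0$, we have
\begin{equation} \label{eq:2.3}
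\chi(t\delta)\leq t\chi(\delta), \quad \psi(t\delta)\leq t^{2}\psi(\delta)
\quad \mbox{for} \ t\in[0,1], \ \delta\in[0,C].
\end{equation}
Given an integer $N\geq 1$, we define the non-increasing sequence $\{E_{p}\}$ by
\begin{equation} \label{eq:2.4}
E_{0}=C, \qquad \psi(E_{p})=E_{p-1}/N, \quad p=1,2,\ldots
\end{equation}
We will show that $E_{k}$ is the order of the best error after $N$ calls with $k$
failures. If $\omega(t)=Ct^{\nu}$ with $\nu\in(0,1]$, then
\begin{equation} \label{eq:2.5}
E_{k}=C\,N^{-\nu\left(1-(\nu/(1+\nu))^{k}\right)},
\end{equation}
which is (\ref{eq:1.4}) for $\nu=1$.

We need the known sparsity bound of \cite{Jag13,Lan13} for a general modulus. Let $S$ be
the unit simplex in $\mathbb{R}^{n}$ with vertices $e^{1},\ldots,e^{n}$. We write
$t_{+}=\max\{t,0\}$ and set
$$
\Phi(t)=\int_{0}^{t_{+}}\omega(\tau)\,d\tau, \qquad G(y)=\sum_{i=1}^{n}\Phi(y_{i}).
$$
For $y,z\in S$ we have $|z_{i}-y_{i}|\leq 1$ and $\sum_{i}|z_{i}-y_{i}|\leq 2$. As
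$\omega$ is subadditive,
$$
G(y+\lambda(z-y))-G(y)-\lambda\langle G'(y),z-y\rangle\leq 2\lambda\,\omega(\lambda).
$$
Hence $G/4$ satisfies (\ref{eq:2.1}) on $S$.

\begin{lemma}\label{lm:2.1}
Let $D=S$, $f=G/4$, $x^{0}=e^{1}$, and let the oracle return vertices. If $n$ is large
enough, then the error of any method after at most $N$ calls is at least
$\omega(1/N)/32$.
\end{lemma}
{\bf Proof.} The output $y$ has at most $N+1$ non-zero components. The function $\Phi$ is
convex and $t\omega(t)/2\leq\Phi(t)\leq t\omega(t)$ for $t\geq 0$. Hence
$$
G(y)\geq\omega(1/(N+1))/2\geq\omega(1/N)/4 .
$$
The minimal value of $G$ on $S$ is at most $\omega(1/n)$, which does not exceed
$\omega(1/N)/8$ for large $n$. \QED

This problem belongs to ${\cal P}(\omega)$, and also to ${\cal Q}(C)$ if $\omega(t)=Ct$.

\section{A threshold method with few restarts} \label{sc:3}

We take the two-level scheme (CGMI) from \cite{Kon18}, with a finite list of thresholds
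and with a step-size that is passed from each iteration to the next one.

\medskip
\noindent {\bf Method (CGMR).} \\
{\em Initialization:} Choose numbers $\delta_{0}\geq\delta_{1}\geq\dots\geq\delta_{k}>0$
with $\Delta(x^{0})\leq\delta_{0}\leq C$. Set $x=x^{0}$, $\lambda=1$, $p=1$.

{\em Step 1:} If $f'(x)=0$, stop. Otherwise call the oracle for a point $z\in D$ with
$\langle f'(x),x-z\rangle\geq\delta_{p}$. If the call is successful, go to Step 3.

{\em Step 2:} Set $w^{p}=x$. If $p=k$, stop. Otherwise set $p=p+1$ and go to Step 1.
{\em (Restart)}

{\em Step 3:} Halve $\lambda$ as long as the inequality
\begin{equation} \label{eq:3.1}
f(x+\lambda(z-x))\leq f(x)-\lambda\delta_{p}/2
\end{equation}
is violated. Then set $x=x+\lambda(z-x)$ and go to Step 1.
\medskip

A stop at Step 1 gives a solution, so we leave this case aside. Then each stage $p$
consists of $N_{p}$ successful calls and one failure.

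\begin{proposition} \label{pro:3.1}
Let {\bf (H)} hold. Then:

(i) Each stage is finite, $N_{p}\leq 4\delta_{p-1}/\psi(\delta_{p})$, and
$\mu(w^{p})<\delta_{p}$. All the points of stage $p$ have error at most $\delta_{p-1}$.

(ii) The step-size is halved at most $\log_{2}(2/\chi(\delta_{k}))$ times in total.
\end{proposition}
{\bf Proof.} By (\ref{eq:2.1}), inequality (\ref{eq:3.1}) holds whenever
$\lambda\leq\chi(\delta_{p})$. Since the thresholds do not increase, we have
$\lambda>\chi(\delta_{p})/2$ throughout stage $p$. This gives (ii) and shows that each
step of stage $p$ reduces $f$ by at least $\psi(\delta_{p})/4$. A stage that starts with
error at most $\delta_{p-1}$ therefore has at most $4\delta_{p-1}/\psi(\delta_{p})$
steps. Its failure means that $\Delta(w^{p})\leq\mu(w^{p})<\delta_{p}$, and (i) follows
by induction. \QED

We now choose the thresholds. The first rule uses $\omega$ and applies to any number of
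failures. The second rule uses only $\delta_{0}$ and the desired accuracy.

\begin{theorem} \label{thm:3.1}
Let {\bf (H)} hold. Then:

(i) Let $1\leq k\leq N/2$, $\delta_{0}=C$, and
$\delta_{p}=\min\{C,\,2^{5+k-p}E_{p}\}$, where the stages with $\delta_{p}=C$ are
omitted. Then (CGMR) makes at most $N$ calls with at most $k$ failures and returns a
point with error at most $32E_{k}$.

(ii) Let $0<\varepsilon\leq\delta_{0}/4$ and $R_{j}=2^{2^{j}+j-1}$ for $j\geq 0$. Let $k$
be the least integer such that $\varepsilon R_{k}\geq\delta_{0}$, and let
\begin{equation} \label{eq:3.2}
\delta_{p}=\varepsilon R_{k-p}, \quad p=1,\ldots,k .
\end{equation}
Then (CGMR) returns a point with $\mu(x)<\varepsilon$ after at most
$32/\chi(\varepsilon)$ successful calls and at most
$k\leq\lceil\log_{2}\log_{2}(\delta_{0}/\varepsilon)\rceil$ failures.
\end{theorem}
{\bf Proof.} In case (i), we have $\delta_{p-1}\leq 2^{6+k-p}E_{p-1}$. If stage $p$ is
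not omitted, then (\ref{eq:2.3}) and (\ref{eq:2.4}) give
$\psi(\delta_{p})\geq 2^{10+2(k-p)}E_{p-1}/N$. By Proposition \ref{pro:3.1},
$N_{p}\leq 2^{-2-(k-p)}N$. Hence there are at most $N/2+k\leq N$ calls, and the final
error is at most $\delta_{k}\leq 32E_{k}$. If all the stages are omitted, this bound holds
for $x^{0}$.

In case (ii), we have $R_{0}=1$ and $R_{j+1}/R_{j}^{2}=2^{2-j}$. By the choice of $k$,
$\delta_{1}<\delta_{0}\leq\varepsilon R_{k}$. Setting $j=k-p$ and using (\ref{eq:2.3}),
we obtain
$$
N_{p}\leq\frac{4\varepsilon R_{j+1}}{R_{j}^{2}\,\psi(\varepsilon)}
=\frac{2^{4-j}}{\chi(\varepsilon)} .
$$
The sum of these numbers is less than $32/\chi(\varepsilon)$. The bound for $k$ follows
from the inequality $R_{j}\geq 2^{2^{j}}$ for $j\geq 1$. \QED

For $\omega(t)=Ct^{\nu}$, the bound in (ii) is $32(C/\varepsilon)^{1/\nu}$. This is the
order of complexity of the usual (CGM), which solves all its subproblems exactly; see
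\cite{Nes18}. The numbers $R_{j}$ are $1,4,32,2^{10},2^{19},2^{36},\ldots$, so five
failures reduce the error bound by the factor $2^{36}$, whereas halving the threshold
takes thirty-six. If no suitable $x^{0}$ and $\delta_{0}$ are known, then two additional
exact solutions provide $x^{0}$ and $\delta_{0}=\mu(x^{0})$ as in (\ref{eq:2.2}).

We also note that a call with the threshold $\delta=f(x)-f^{*}$ never fails. The failures
are thus the price of not knowing the optimal value.

\section{A lower bound for deterministic methods} \label{sc:4}

A general method may store all the points found, optimize over their hull, and use linear
functions other than gradients. We show that, for deterministic methods, all this
improves Theorem \ref{thm:3.1}(i) by at most a constant factor.

\begin{theorem} \label{thm:4.1}
Let $\omega$ be any curvature modulus, let $N,k\geq 1$, and let the dimension be large
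enough. Suppose that a deterministic method makes at most $N$ calls and at most $k$
failures on each problem in ${\cal P}(\omega)$. Then its error is at least $2^{-12}E_{k}$
on some problem in ${\cal P}(\omega)$, where $D$ is a polytope and the oracle returns
vertices.
\end{theorem}
{\bf Proof.} Let us consider two cases.

\textit{Case 1: $N\chi(E_{k})<4$.} \\
Then $E_{k}<\omega(4/N)\leq 4\omega(1/N)$, and the assertion follows from Lemma
\ref{lm:2.1}.

\textit{Case 2: $N\chi(E_{k})\geq 4$.} \\
Set $\theta_{p}=2^{p-k-6}$ and $\delta_{p}=\theta_{p}E_{p}$ for $p=0,\ldots,k$. By
(\ref{eq:2.4}),
\begin{equation} \label{eq:4.1}
\delta_{p}/\delta_{p-1}=2/(N\chi(E_{p}))\leq 1/2 .
\end{equation}
We take $x=(s,y)\in\mathbb{R}\times\mathbb{R}^{n}$, $x^{0}=(0,e^{1})$, and
$$
f(s,y)=(G(y)-s)/4, \qquad
D=\{(s,y) \ | \ y\in S, \ 0\leq s\leq\langle a,y\rangle\},
$$
where the heights $a_{i}\in(0,C]$ will be assigned during the run. Each such problem
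belongs to ${\cal P}(\omega)$. The vertices of $D$ are $(0,e^{i})$ and $(a_{i},e^{i})$.

We keep a current height $q$. Set $H_{0}=C$. Stage $p$ consists of the calls made after
exactly $p-1$ failures, and it starts with $q=H_{p-1}-\delta_{p-1}/2$. Given a call with
$g=(g_{0},g_{1},\ldots,g_{n})$, we choose an unassigned index $i\geq 1$ with the smallest
$g_{i}$ and set $a_{i}=q$. Then we answer as if $D$ had only the vertices $(0,e^{j})$ and
the vertices $(a_{j},e^{j})$ assigned so far. If the call is successful, we increase $q$
by $\eta_{p}=\delta_{p-1}/(4N)$. Otherwise we set $H_{p}=q$ and pass to the next stage.
When the method stops, we denote by $I$ the set of assigned indices and by $\bar q$ the
last value of $q$, and set
$$
a_{j}=\bar q+\gamma \quad \mbox{for} \ j\notin I, \qquad \gamma=\delta_{k}/4 .
$$

Let us check that the answers are correct. During stage $p$ we have
$q\leq H_{p-1}-\delta_{p-1}/4$. Together with (\ref{eq:4.1}), this shows that all the
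values of $q$ and all the heights chosen after the $p$-th failure belong to
$(H_{p}-\delta_{p},H_{p}]$. For $p=0$, this gives $a_{j}\in(0,C]$. Let $i$ be the index
chosen at the $p$-th failure and let $j$ be assigned later. Then
$$
g_{0}a_{j}+g_{j}\geq\min\{g_{j},\,g_{0}H_{p}+g_{j}\}\geq\min\{g_{i},\,g_{0}a_{i}+g_{i}\}.
$$
So the call fails for $D$ as well, and the answer is a minimizer over $D$. A failure
number $k+1$ cannot occur, since giving all the remaining indices the height $H_{k+1}$
would produce a problem on which the method fails $k+1$ times.

Next, we estimate the quantity
$$
W=\sum_{i\in I}\chi((a_{i}-\bar q)_{+}).
$$
The heights of the last stage do not exceed $\bar q$. The heights of a completed stage
$p$ form an arithmetic progression with difference $\eta_{p}$ that ends at
$H_{p}<\bar q+\delta_{p}$. By (\ref{eq:2.3}) and (\ref{eq:2.4}), their contribution to
$W$ is at most
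$$
(1+\delta_{p}/\eta_{p})\chi(\delta_{p})=\chi(\delta_{p})+4N\psi(\delta_{p})/\delta_{p-1}
\leq\theta_{p}+4\theta_{p}^{2}/\theta_{p-1}=9\theta_{p}.
$$
Hence $W\leq 18/64<1/2$.

For $t\leq C$, let $\Psi(t)=\max_{\tau\geq 0}\{t\tau-\Phi(\tau)\}$. The maximum is
attained at $\tau=\chi(t_{+})=\Psi'(t)$. The output $\hat x=(s,y)$ satisfies $y\in S$ and
$s\leq\sum_{i\in I}a_{i}y_{i}$. Since $\bar q>0$, we obtain
$$
4f(\hat x)\geq-\bar q+\sum_{i\in I}\left[\Phi(y_{i})-(a_{i}-\bar q)y_{i}\right]
\geq-\bar q-\sum_{i\in I}\Psi(a_{i}-\bar q).
$$
For comparison, take $y_{i}=\chi((a_{i}-\bar q-\gamma)_{+})$ for $i\in I$. The sum of
these numbers is at most $W$. Distribute the remaining mass uniformly over the other
indices and set $s=\langle a,y\rangle$. This feasible point gives
$$
4f^{*}\leq-\bar q-\gamma-\sum_{i\in I}\Psi(a_{i}-\bar q-\gamma)+\omega(1/(n-N)).
$$
By the convexity of $\Psi$, for large $n$ we have
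$$
4\Delta(\hat x)\geq\gamma(1-W)-\omega(1/(n-N))\geq\gamma/4 .
$$
Therefore $\Delta(\hat x)\geq\delta_{k}/64=2^{-12}E_{k}$. \QED

Thus, for $1\leq k\leq N/2$, the best deterministic error on ${\cal P}(\omega)$ in high
dimension lies between $2^{-12}E_{k}$ and $32E_{k}$. In particular, all the exponents in
(\ref{eq:2.5}) are exact. Note that the class ${\cal P}(\omega)$ does not refer to any
norm. If the gradient is H\"older continuous in the Euclidean norm and $\nu<1$, then the
class is smaller, and faster methods with exact subproblems exist; see \cite{OS21}.

\section{A lower bound for randomized methods} \label{sc:5}

The above proof adapts the polytope to the calls, which is impossible if they are random.
We now construct a distribution of problems in ${\cal Q}(C)$ that is fixed in advance.
After scaling $f$, we can suppose that $C=4$. We take
$$
x=(s,y)\in\mathbb{R}\times\mathbb{R}^{n}, \qquad f(s,y)=0.5\|y\|^{2}-s,
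\qquad x^{0}=(-1,0).
$$

The vertices will be arranged in generations, each consisting of a random number of
layers. The top layer of a generation hides all the later generations until the method
has received all its vertices. The method does not know which layer is the top one before
a failure, and it has too few calls to exhaust many layers.

Fix integers $K\geq 1$ and $J_{1},\ldots,J_{K}\geq 2$, and set
$$
m_{0}=1, \qquad m_{p}=16J_{p}m_{p-1}, \qquad h_{p}=1/m_{p}, \qquad
M=\sum_{p=1}^{K}J_{p}m_{p}.
$$
Choose a uniformly distributed orthonormal system (a {\em frame}) of $M$ vectors
$u^{p,j,l}\in\mathbb{R}^{n}$, where $1\leq p\leq K$, $1\leq j\leq J_{p}$,
$1\leq l\leq m_{p}$. Choose each number $U_{p}$ uniformly in $\{1,\ldots,J_{p}\}$, all
these choices being independent, and write $U=(U_{1},\ldots,U_{K})$. Starting with
$b_{0}=0$ and $c^{0}=0$, define
\begin{gather*}
v^{p,j,l}=(b_{p-1}+jh_{p},\ c^{p-1}+u^{p,j,l}), \\
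t_{p}=b_{p-1}+U_{p}h_{p}, \qquad b_{p}=t_{p}-h_{p}/8, \qquad
c^{p}=c^{p-1}+\frac{h_{p}}{2}\sum_{l=1}^{m_{p}}u^{p,U_{p},l}.
\end{gather*}
We say that $v^{p,j,l}$ belongs to {\em layer} $j$ of {\em generation} $p$. Layer $U_{p}$
is the {\em top layer}, and $t_{p}$ is its height. Since $J_{p}h_{p}=h_{p-1}/16$, the
numbers $b_{p}$ increase, the numbers $t_{p}$ decrease, and all the heights belong to
$(0,1/16]$. Moreover,
\begin{equation} \label{eq:5.1}
0<b_{q-1}+jh_{q}\leq t_{p}-h_{p}/16 \quad \mbox{for} \ q>p\geq 1, \ 1\leq j\leq J_{q}.
\end{equation}
We also have $\|c^{p}\|^{2}=(h_{1}+\dots+h_{p})/4<1/64$.

Fix a non-random polytope $P\subset\mathbb{R}^{n}$ that lies between the balls of radii
$1/4$ and $1/2$ about the origin. Let $V_{0}$ be a list of the vertices of the {\em base}
$\{-1\}\times P$. We obtain the list $V_{p}$ from $V_{p-1}$ by appending layers
$1,\ldots,U_{p}$ of generation $p$, in the lexicographic order of $(j,l)$. We obtain the
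auxiliary list $V_{p}^{+}$ in the same way by appending all the $J_{p}$ layers. Note that
$V_{p}^{+}$ does not depend on $U_{p},\ldots,U_{K}$.

The oracle for a list returns its first point with $\langle g,z\rangle\leq\sigma$, or its
first minimizer if there is no such point. This rule has the following property.

\medskip
{\bf (P)} {\em If the answer for a list belongs to an initial segment of the list, then
it is also the answer for this segment. Otherwise, the call fails for this segment.}
\medskip

We take $D={\rm conv}\,V_{K}$ with the oracle for $V_{K}$. The base is a face of $D$, and
each point $v^{p,j,l}\in V_{K}$ is the unique maximizer of $\langle u^{p,j,l},y\rangle$
over $D$. Hence all the answers are vertices. The above bounds give ${\rm Diam}\,D\leq 2$
and $\Delta(x^{0})\leq 17/16$, so the problem belongs to ${\cal Q}(4)$.

We first show that a small error requires vertices of late generations.

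\begin{lemma} \label{lm:5.1}
(i) If $1\leq p<K$ and $x\in{\rm conv}\,V_{p}$, then $\Delta(x)\geq h_{p}/8$.

(ii) If $x$ is a convex combination of points of $V_{K}$ outside the top layer of
generation $K$, then $\Delta(x)\geq h_{K}/2$.
\end{lemma}
{\bf Proof.} Set $r_{p}=0.5\|c^{p}\|^{2}$, so that $r_{p}=r_{p-1}+h_{p}/8$. Define
$$
\ell_{p}(s,y)=\langle c^{p},y\rangle-r_{p}-s\leq f(s,y), \qquad
\beta_{p}=r_{p}-b_{p}+h_{p}/8 .
$$
We prove by induction that $\ell_{p}\geq\beta_{p}$ on $V_{p}$. On the base we have
$\ell_{p}>1/2>\beta_{p}$, which also settles the case $p=0$. On the top layer of
generation $p$ we have $\ell_{p}=r_{p}+h_{p}/4-t_{p}=\beta_{p}$, and on its lower layers
$\ell_{p}\geq r_{p}+3h_{p}/4-t_{p}$. On the earlier generations,
$$
\ell_{p}=\ell_{p-1}-h_{p}/8\geq\beta_{p-1}-h_{p}/8\geq\beta_{p},
$$
because $b_{p}-b_{p-1}\geq 7h_{p}/8$.

The value of $f$ at the centroid of the top layer of generation $q$ gives
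\begin{equation} \label{eq:5.2}
f^{*}\leq r_{q-1}+h_{q}/2-t_{q}.
\end{equation}
Take $q=p+1$. Since $t_{p+1}\geq b_{p}+h_{p+1}$, we obtain
$f^{*}\leq r_{p}-b_{p}=\beta_{p}-h_{p}/8$, which proves (i).

The inequality $\ell_{K-1}\geq r_{K-1}+h_{K}-t_{K}$ holds on the lower layers of
generation $K$ by definition. It also holds on $V_{K-1}$, since
$\beta_{K-1}\geq r_{K-1}-b_{K-1}$ and $b_{K-1}\leq t_{K}-h_{K}$. Now (\ref{eq:5.2}) with
$q=K$ proves (ii). \QED

Fix an integer $N$, a method, and the values of its internal random variables. We cut off
every run after $N$ calls and normalize the calls so that $\|g\|=1$. We can suppose that
the method is defined on all sequences of answers. We say that an answer $v^{p,j,l}$
{\em exposes} the frame vectors occurring in its formula, that is, $u^{p,j,l}$ and the
vectors of the top layers of generations $1,\ldots,p-1$. The frame is {\em regular} if,
for all $U$ and in the runs on all the lists $V_{K},V_{1}^{+},\ldots,V_{K}^{+}$, each call
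satisfies
\begin{equation} \label{eq:5.3}
|\langle g,(0,u)\rangle|\leq\theta=h_{K}/(144K)
\end{equation}
for every frame vector $u$ not exposed by the preceding answers.

\begin{lemma} \label{lm:5.2}
If $n$ exceeds a number depending only on $N$ and $J_{1},\ldots,J_{K}$, then the frame is
regular with probability at least $7/8$.
\end{lemma}
{\bf Proof.} Give the label $(p,j,l)$ to the answer $v^{p,j,l}$ and the label $0$ to an
answer from $V_{0}$. By {\bf (P)}, the latter is the answer for the list $V_{0}$, so it
depends only on the call. Fix $U$ and a sequence of fewer than $N$ labels, and supply the
method with the corresponding answers. The indices of the exposed vectors are then fixed,
and the next call is a function of these vectors. Given them, each remaining vector $u$ is
uniformly distributed on the unit sphere of a subspace of dimension at least $n-M$. By
Chebyshev's inequality, (\ref{eq:5.3}) is violated with probability at most
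$1/(\theta^{2}(n-M))$. There are at most $J_{1}\cdots J_{K}(M+1)^{N}M$ choices of $U$, the
labels and $u$. This number does not depend on $n$, so the union bound proves the
assertion. \QED

The next lemma describes how a top layer hides the later generations.

\begin{lemma} \label{lm:5.3}
Let $1\leq p<K$ and $\|g\|=1$. Suppose that (\ref{eq:5.3}) holds for all the frame vectors
of generations $q>p$ and for at least one vector of the top layer of generation $p$. Then
each point $v=v^{q,j,l}$ with $q>p$ satisfies
$$
\langle g,v\rangle>\alpha=\min\{\langle g,z\rangle \ | \ z\in V_{p}\}.
$$
\end{lemma}
{\bf Proof.} The assumption on the top layer gives
$\langle g,(t_{p},c^{p-1})\rangle\geq\alpha-\theta$. The point $(t_{p},c^{p})$ is the
midpoint of $(t_{p},c^{p-1})$ and the centroid of this layer, hence
$\langle g,(t_{p},c^{p})\rangle\geq\alpha-\theta$. The disc
$\{(-1,y) \ | \ \|y-c^{p}\|\leq 1/8\}$ lies in the base. Therefore
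$\langle g,\cdot\rangle\geq\alpha-\theta$ on the right circular cone over this disc with
apex $(t_{p},c^{p})$. Its height is at most $17/16$, so the sine of its half-angle exceeds
$1/9$.

Let $s$ be the height of $v$. By (\ref{eq:5.1}), the cone contains the ball of radius
$h_{p}/144$ about $(s,c^{p})$. It follows that
$$
\langle g,(s,c^{p})\rangle\geq\alpha-\theta+h_{p}/144 .
$$
The difference $v-(s,c^{p})$ is a non-negative combination of vectors $(0,u)$ of
generations greater than $p$, and the sum of its coefficients is $(q-p+1)/2\leq K-1$.
Thus $\langle g,v\rangle\geq\alpha-K\theta+h_{p}/144>\alpha$. \QED

Denote by ${\cal R}$ the actual run, on the list $V_{K}$, and by ${\cal R}_{p}$ the run
on the list $V_{p}^{+}$. Let $\tau_{p}$ be the number of the first call of ${\cal R}_{p}$
whose answer is outside $V_{p}$, with $\tau_{p}=\infty$ if there is none. For $T\leq N$,
we say that generation $p$ is {\em $T$-guarded} if some vertex of its top layer is not
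among the first $T$ answers of ${\cal R}_{p}$. The run ${\cal R}_{p}$ does not depend on
$U_{p}$, and its first $T$ answers exhaust at most $T/m_{p}$ layers. Hence
\begin{equation} \label{eq:5.4}
\Pr\{\mbox{generation $p$ is not $T$-guarded}\}\leq T/(J_{p}m_{p}).
\end{equation}

\begin{proposition} \label{pro:5.1}
Let the frame be regular and let $T\leq N$. Suppose that either $p=K$ or generation $p$ is
$T$-guarded. Then:

(i) The answers of ${\cal R}$ to the calls $i\leq\min\{\tau_{p},T\}$ belong to $V_{p}$.
Those with $i<\tau_{p}$ coincide with the answers of ${\cal R}_{p}$.

(ii) If $\tau_{p}\leq T$, then call $\tau_{p}$ of ${\cal R}$ is a failure.

(iii) We have $\tau_{q}>\min\{\tau_{p},T\}$ for all $q>p$.
\end{proposition}
{\bf Proof.} Let ${\cal R}'$ be either ${\cal R}$ or ${\cal R}_{q}$ with $q>p$. The lists
of ${\cal R}'$ and ${\cal R}_{p}$ both begin with $V_{p}$. Suppose that these two runs
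coincide before a call $i\leq\min\{\tau_{p},T\}$. Then they make the same call, and all
the preceding answers belong to $V_{p}$.

If $p<K$, these answers expose no vector of a later generation and leave some vector of
the top layer of generation $p$ unexposed. By Lemma \ref{lm:5.3}, the answer in
${\cal R}'$ belongs to $V_{p}$. For $p=K$ this is trivial. By {\bf (P)}, this answer is
the answer for $V_{p}$.

If $i<\tau_{p}$, then {\bf (P)} shows that ${\cal R}_{p}$ receives the same answer, and
the induction continues. If $i=\tau_{p}$, then by {\bf (P)} the call fails for $V_{p}$,
and hence in ${\cal R}'$. Taking ${\cal R}'={\cal R}$ gives (i) and (ii). Taking
${\cal R}'={\cal R}_{q}$ gives (iii), because the answer to call $\tau_{q}$ of
${\cal R}_{q}$ is outside $V_{p}$. \QED

We can now prove that randomization does not improve the order in (\ref{eq:1.4}).

\begin{theorem} \label{thm:5.1}
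(i) Let $N\geq 1$, $k\geq 0$, and let the dimension be large enough. For each randomized
method there is a problem in ${\cal Q}(C)$ on which, with probability greater than $1/2$,
the method makes more than $N$ calls, or has more than $k$ failures, or returns a point
with
$$
\Delta(x)>2^{-21}C\,N^{-(1-2^{-k})}.
$$
In this problem, $f$ is quadratic, $D$ is a polytope, and the oracle returns vertices.

(ii) Let $0<\varepsilon\leq C/4$ and $A\geq 33$. Let $k^{*}$ be the least $k$ such that,
in every dimension, some method attains error at most $\varepsilon$ with at most
$AC/\varepsilon$ calls and at most $k$ failures, with probability at least $1/2$ on each
problem in ${\cal Q}(C)$. Then
$$
\log_{2}\log_{2}(C/\varepsilon)-\log_{2}(21+\log_{2}A)<k^{*}
\leq\lceil\log_{2}\log_{2}(C/\varepsilon)\rceil .
$$
\end{theorem}
{\bf Proof.} If $N^{2^{-k}}<64$, then (i) follows from Lemma \ref{lm:2.1}. Otherwise we
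use the above construction with $C=4$, $K=k+1$ and $J_{K}=8$. Set
$$
a_{p}=2^{10+k-p}N^{1-2^{-p}}, \quad p=0,\ldots,k .
$$
For $1\leq p\leq k$, let $m_{p}$ be the power of two in $[a_{p},2a_{p})$. Note that also
$m_{0}<2a_{0}$. Then $J_{p}=m_{p}/(16m_{p-1})$ is a power of two greater than
$N^{2^{-p}}/64\geq 1$, so this choice is admissible. Besides,
$$
\frac{N}{J_{p}m_{p}}=\frac{16Nm_{p-1}}{m_{p}^{2}}<\frac{32Na_{p-1}}{a_{p}^{2}}
=2^{-4-(k-p)} .
$$
By (\ref{eq:5.4}) and Lemma \ref{lm:5.2}, with probability at least $3/4$ the frame is
regular and generations $1,\ldots,k$ are $N$-guarded.

Suppose that this event occurs and that the method stops within $N$ calls, with at most
$k$ failures and with error less than $h_{K}/2$. If $\tau_{K}\leq N$, then Proposition
\ref{pro:5.1} gives $k+1$ failures $\tau_{1}<\dots<\tau_{K}$ in ${\cal R}$, a
contradiction. Hence $\tau_{K}=\infty$, and ${\cal R}$ coincides with ${\cal R}_{K}$. By
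Lemma \ref{lm:5.1}(ii), this run receives a vertex of layer $U_{K}$ of generation $K$, and
it receives no vertex of a higher layer. Thus $U_{K}$ equals the highest layer of
generation $K$ that appears in ${\cal R}_{K}$. As ${\cal R}_{K}$ does not depend on
$U_{K}$, this equality has probability at most $1/J_{K}=1/8$.

So the method meets all three requirements with probability at most $3/8$. We average over
its internal random variables and then fix a frame and a vector $U$ for which this bound
still holds. It remains to note that $m_{K}=128m_{k}<2^{18}N^{1-2^{-k}}$, whence
$h_{K}/2>2^{-21}CN^{-(1-2^{-k})}$. This proves (i).

In (ii), the upper bound follows from Theorem \ref{thm:3.1}(ii) with $\delta_{0}=C$ and
$\chi(\varepsilon)=\varepsilon/C$. For the lower bound, we apply (i) with
$N=\lfloor AC/\varepsilon\rfloor$ and obtain
$\varepsilon>2^{-21}C(AC/\varepsilon)^{-(1-2^{-k^{*}})}$. Hence
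$(C/\varepsilon)^{2^{-k^{*}}}<2^{21}A$, and we take logarithms twice. \QED

For $A=33$, the theorem shows that the number of failures allowed by rule (\ref{eq:3.2})
exceeds the least possible one by at most five.

Strong convexity of $f$ does not help here. In the variables $(\tilde s,y)=(\eta s,y)$
with $\eta\in(0,1]$, the function $0.5\|y\|^{2}+0.5(\tilde s-1/\eta)^{2}$ differs from $f$
by a constant and the term $\eta^{2}s^{2}/2$. This term can be made arbitrarily small, and
our error bound is strict. Hence Theorem \ref{thm:5.1} remains true for the problem of
projecting a given point onto a polytope.

\section{Convergence rate along the whole sequence} \label{sc:6}

Rule (\ref{eq:3.2}) is tuned to one value of $\varepsilon$ and does not guarantee the rate
$O(C/N)$ at the intermediate points. The geometric rule does. Indeed, let us apply (CGMR)
to a problem in ${\cal Q}(C)$ with the infinite sequence $\delta_{p}=2^{-p}C$. By
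Proposition \ref{pro:3.1}, $N_{p}\leq 8\cdot 2^{p}$, so the first $p$ stages contain at
most $17\cdot 2^{p}$ calls. Hence the error after $N$ calls is at most $34C/N$ for every
$N$, and accuracy $\varepsilon$ is reached with at most
$\lceil\log_{2}(C/\varepsilon)\rceil$ failures. We show that this order is necessary.

\begin{theorem} \label{thm:6.1}
Let $A\geq 1$ be an integer, let $0<\varepsilon<C$, and let the dimension be large enough.
Suppose that a randomized method produces a point $x^{i}$ after each call $i$ and that
$$
\Pr\{\Delta(x^{i})\leq AC/i\}\geq 1/2
$$
for every $i\geq 1$ and every problem in ${\cal Q}(C)$. Then, for some problem in
${\cal Q}(C)$, the expected number of failures that precede the first point with
$\Delta(x^{i})\leq\varepsilon$ is at least
$$
\frac{1}{4}\left(\frac{\ln(C/\varepsilon)}{\ln(2^{13}A)}-2\right).
$$
\end{theorem}
{\bf Proof.} We can suppose that $C=4$ and that the above bound is positive. We use the
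construction of Section \ref{sc:5} with $J_{p}=2^{9}A$, so that $m_{p}=(2^{13}A)^{p}$. Let
$k$ be the largest integer with $h_{k}/8>\varepsilon$. Then
$m_{k+1}\geq C/(32\varepsilon)$, whence
$$
k\geq\ln(C/\varepsilon)/\ln(2^{13}A)-2 .
$$
Set $K=k+1$, $T_{p}=64Am_{p}$ and $N=T_{k}$.

Call an index $p\in\{1,\ldots,k\}$ {\em good} if the frame is regular, generation $p$ is
$T_{p}$-guarded, and $\Delta(x^{T_{p}})\leq AC/T_{p}=h_{p}/16$. By the assumption, Lemma
\ref{lm:5.2} and (\ref{eq:5.4}), each index is good with probability at least
$1/2-1/8-1/8=1/4$.

Let $p$ be good. By Lemma \ref{lm:5.1}(i), one of the first $T_{p}$ answers of ${\cal R}$
is outside $V_{p}$. Proposition \ref{pro:5.1} now shows that $\tau_{p}<T_{p}$ and that
call $\tau_{p}$ is a failure. All the answers up to this call belong to $V_{p}$, so
$\Delta(x^{i})\geq h_{p}/8>\varepsilon$ for $i\leq\tau_{p}$. By Proposition
\ref{pro:5.1}(iii), different good indices give different failures. Hence the expected
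number of failures in question is at least $k/4$ for the random problem, and therefore for
one of its realizations. \QED

Comparing Theorems \ref{thm:5.1} and \ref{thm:6.1}, we conclude that, on ${\cal Q}(C)$ in
high dimension, the complexity $O(C/\varepsilon)$ costs
$\log_{2}\log_{2}(C/\varepsilon)+O(1)$ exact linear minimizations for one prescribed
accuracy and $\Theta(\log(C/\varepsilon))$ for all accuracies at once.

\end{document}
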